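\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pro}{\mathcal{P}_2(\R^d)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dr}{\,\mathrm{d}}
\DeclareMathOperator{\err}{err}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence of the Wasserstein Mortensen observer from a single moment, for almost every periodic forcing of a confining drift}
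\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a probability measure on $\R^d$, $d\ge2$, transported by a smooth Lipschitz drift, a smooth bounded mean-field interaction and a known time-periodic forcing. It is observed through one scalar moment, such as the second moment or the mean of one coordinate. More generally, the observed function is smooth, its gradient grows at most linearly, and it has no critical point or a single nondegenerate one.

We prove that for almost every forcing of class $W^{k,\infty}$, $k\ge1$, in the sense of prevalence, this signal on an arbitrarily short time interval determines every compactly supported initial law. On laws supported in a fixed ball, the inverse map is H\"older continuous from $L^2$ to the $1$-Wasserstein distance with every exponent below $2/((2k+3)d)$. No forcing in the class admits an exponent above this value. When the drift is confining and the prior cost is coercive, we deduce that the Mortensen observer on $\Pro$ converges to the true law for all model and observation errors of finite energy. Time dependence cannot be dropped: without interaction, there is an open set of autonomous drifts for which no finite family of $C^1$ moments determines the law.
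\end{abstract}

\tableofcontents

\section*{Introduction}

The Mortensen observer \cite{Mor68} estimates the state of a dynamical system by the endpoint of the trajectory that explains the data at the least cost. In finite dimension, it converges to the true state under observability assumptions \cite{Kre03}. It was recently extended in \cite{Mor26} to states that are probability measures. That work studies the value function, its Hamilton-Jacobi-Bellman equation on the Wasserstein space, and a time discretization. It does not address whether the observer recovers the measure that produced the data.
\medbreak
This question is most pressing in the example that motivates \cite{Mor26}, where only the second moment of the law is measured. For one-dimensional depolymerization models, such a signal can be inverted \cite{ADMR16}. In higher dimension, one asks a function of one variable to determine a measure in $d$ variables, and there are real obstructions. For an affine drift, the moments of order at most two obey a closed system, so that the rest of the law is invisible. For a homeomorphism of a compact metric space, finitely many moments recorded along the orbit can determine every measure only if the system has zero entropy and finitely many ergodic measures \cite{BS23}.
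\medbreak
The positive results known to us in higher dimension use richer data. The theory of ensemble observability in \cite{ZWEA16} treats linear systems for which the whole law of the output is observed. The results of \cite{Che19,Che20} use aggregated outputs, but compare them over all control inputs. The delay embedding theorem of \cite{BOMY25} uses the joint law of the delayed outputs, and the nudging method of \cite{LYSS26} uses spatially resolved moment fields.
\medbreak
For points rather than measures, one scalar signal is generically enough. This is the content of the theorems of Takens \cite{Tak81} and Aeyels \cite{Aey81}, and of their prevalent version \cite{SYC91}; see also \cite{Sus79} for generic inputs. The infinite-dimensional results of \cite{HK99,Rob05} concern sets of finite box-counting dimension. They do not apply to the set of probability measures on a ball, which contains simplices of every dimension.
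\medbreak
In this work, we prove a theorem of this type on the space of probability measures. We fix a smooth drift and the observed moment, and we add a known time-periodic forcing with $k\ge1$ bounded derivatives. For almost every such forcing, and every smooth bounded interaction, any two solutions that start in a given ball satisfy
\begin{equation*}
\W_1(\mu_0,\nu_0)^p\le C\int_0^T\left|\int|x|^2\dr\mu_t-\int|x|^2\dr\nu_t\right|^2\dr t\qquad\text{for every }p>(2k+3)d .
\end{equation*}
For $p<(2k+3)d$, this inequality fails for every forcing in the class. For Lipschitz vector fields, which is the regularity assumed in \cite{Mor26}, the threshold is $5d$. When the drift is confining and the prior cost is coercive, we deduce an error bound for the Mortensen observer whose constant does not depend on the time horizon. We also obtain its convergence in $\W_2$ under errors of finite energy, for any true initial law in $\Pro$.
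\medbreak
The mechanism is that of lock-in detection. A small and fast oscillation of the forcing, with spatial profile $\zeta$, is copied into the moment $\int h\dr\mu_t$ with an amplitude proportional to $\int\zeta\cdot\nabla h\dr\mu_t$. The difficulty is that the rest of the forcing is arbitrary. It may oscillate more strongly at the same frequency, and the unknown law has infinitely many degrees of freedom with which to cancel the signal. We show that, up to frequency $N$, all solutions are described accurately enough by $e^{o(N)}$ particle systems, whose data do not depend on the forcing. A martingale argument then shows that a random oscillation separates any two of them, except with probability $e^{-cN}$. The combination of a net with a small-ball estimate follows \cite{SYC91,HK99}, and the particle approximation uses Maurey's empirical method \cite{Pis81}. The passage from observability to convergence uses the monotonicity of the optimal cost, as in \cite{Kre03}.
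\medbreak
\textbf{Organization of the paper.} Section 1 collects background material. Section 2 describes the filtering problem and states the main results. Section 3 contains two deterministic estimates, which are combined in Section 4 with a random perturbation to prove the observability inequality. Section 5 proves the convergence of the observer and treats $C^\infty$ forcings. Section 6 shows that the exponent is optimal and that time dependence is needed.

\section{Background on prevalence, optimal transport and wavelets}

We write $B_R$ for the closed ball of radius $R$ centered at the origin, $\PP(B_R)$ for the probability measures supported in it, and $\langle f,\mu\rangle=\int f\dr\mu$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Prevalence}

\begin{definition}[\cite{HSY92}]
A subset of a Banach space $\B$ is prevalent if it contains a Borel set $G$ with the following property: there is a random element $\xi$ of $\B$, whose law has compact support, such that $\mathbb P(w+\xi\in G)=1$ for every $w\in\B$. A property holds for almost every $w\in\B$ if it holds on a prevalent set.
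\end{definition}

Prevalent sets are dense and stable under countable intersections. In finite dimension, they are the sets of full Lebesgue measure.

\subsection{Wasserstein distances and test functions}

We denote by $\W_q$ the Wasserstein distance of order $q$, and refer to \cite{AGS08} for its properties. The case $q=2$ of the next lemma is a form of Ilmanen's insertion lemma, see \cite{Ber10}.

\begin{lemma}\label{TEST}
Let $q\in\{1,2\}$, $1\le R\le R'$ and $\mu,\nu\in\PP(B_R)$. There exists $f$ such that
\begin{equation*}
\W_q(\mu,\nu)^q\le\langle f,\mu-\nu\rangle,\qquad\|f\|_{W^{q,\infty}(B_{R'})}\le C(d,R').
\end{equation*}
\end{lemma}

\begin{proof}
For $q=1$, this is the Kantorovich-Rubinstein formula. For $q=2$, duality provides functions $u_1,u_2$ on $B_R$, bounded by $CR^2$, such that $u_1(x)-u_2(x')\le|x-x'|^2$ and $\W_2^2(\mu,\nu)=\langle u_1,\mu\rangle-\langle u_2,\nu\rangle$. Set
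\begin{equation*}
U(z)=2|z|^2+\inf_{x'\in B_R}\left\{u_2(x')+2|z-x'|^2\right\}.
\end{equation*}
For each $x\in B_R$, the function $U$ dominates the affine function $z\mapsto2|z|^2+u_1(x)-2|x-z|^2$, and so does its convex envelope $\bar U$. Hence $f=\bar U-2|\cdot|^2$ satisfies $u_1\le f\le u_2$ on $B_R$, which gives the first inequality.

The function $U-4|\cdot|^2$ is concave. Moreover, $\bar U(z)$ is the infimum of the convex combinations $\sum_i\alpha_iU(z+z_i)$ with $\sum_i\alpha_iz_i=0$, so that $\bar U-4|\cdot|^2$ is concave as well. Therefore $-4\le D^2f\le4$. Since $f$ is bounded on $B_R$, the second inequality follows.
\end{proof}

\subsection{Wavelets}

Given an integer $k\ge1$, we fix a tensor product Daubechies basis of $L^2(\R^d)$, compactly supported and of class $C^{k+1}$, with at least two vanishing moments \cite{Dau92}. Its elements $\psi_\lambda$ are taken without the $L^2$ normalizing factor. Those of level $|\lambda|=0$ are the integer translates of the scaling function. Those of level $|\lambda|=i\ge1$ are the wavelets $\psi^e(2^{i-1}x-z)$, $z\in\mathbb Z^d$. We choose a point $x_\lambda$ in the support of each $\psi_\lambda$.

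At level $i$, the supports have diameter at most $C_02^{-i}$ and uniformly bounded overlap, and $\|D^m\psi_\lambda\|_\infty\le C2^{mi}$ for $m\le k+1$. For a locally bounded Borel function $g$, possibly vector valued, let $P_Ig=\sum_{|\lambda|\le I}g_\lambda\psi_\lambda$ be its expansion up to level $I$. Let $\err(x,\ell)$ be the uniform distance from $g$ to the affine functions on the ball of center $x$ and radius $C_0\ell$. The wavelets annihilate affine functions and $P_I$ reproduces them, so that
\begin{equation}\label{WAVE}
|g_\lambda|\le C\err(x_\lambda,2^{-|\lambda|})\quad\text{for }|\lambda|\ge1,\qquad|g(x)-P_Ig(x)|\le C\err(x,2^{-I}).
\end{equation}

\section{The filtering problem with a single moment}

Throughout the paper, $d\ge2$ and $k\ge1$ are integers. We consider the model
\begin{equation}\label{MODEL}
\partial_t\rho+\nabla\cdot\big(\rho\,(b_0+w+K[\rho]+v)\big)=0,\qquad K[\rho](x)=\int K(x,x')\dr\rho(x').
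\end{equation}
The drift $b_0$, the forcing $w$ and the kernel $K$ are known, while $v$ is an unknown model error. The case $K=0$ is a transport equation of the type studied in \cite[Section 4]{Mor26}. The forcing is $1$-periodic in time and belongs to the Banach space
\begin{equation*}
\B^k=W^{k,\infty}\big((\R/\mathbb Z)\times\R^d;\R^d\big).
\end{equation*}
The output of a curve of measures $\rho$ is the scalar function $y_\rho(t)=\langle h,\rho_t\rangle$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $b_0\in C^\infty(\R^d;\R^d)$ is globally Lipschitz.
\item[(A2)] $K\in C^\infty(\R^{2d};\R^d)$ is bounded, together with each of its derivatives.
\item[(A3)] $h\in C^\infty(\R^d)$ satisfies $|\nabla h(x)|\le C(1+|x|)$. It has either no critical point, or exactly one, at which its Hessian is invertible.
\end{itemize}
Both $h(x)=|x|^2$ and $h(x)=x_1$ satisfy (A3).

A trajectory on $[0,t]$ is a solution $(\rho,v)$ of \eqref{MODEL} with $\rho\in AC^2(0,t;\Pro)$ and $\int_0^t\|v_s\|_{L^2(\rho_s)}^2\dr s<\infty$. A free solution is a solution with $v=0$. Each initial law in $\Pro$ generates a unique free solution, and the coupling argument of \cite{Dob79}, run in either direction of time, shows that two free solutions satisfy
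\begin{equation}\label{DOB}
\W_q(\mu_t,\nu_t)\le e^{C|t-s|}\W_q(\mu_s,\nu_s),\qquad s,t\ge0,\quad q\in\{1,2\}.
\end{equation}
By the superposition principle \cite[Theorem 8.2.1]{AGS08}, any trajectory is the law of a random integral curve of its velocity field. The same coupling then compares it with a free solution $\mu$:
\begin{equation}\label{PERT}
\W_2(\rho_t,\mu_t)\le e^{C(t-s)}\left(\W_2(\rho_s,\mu_s)+\int_s^t\|v_u\|_{L^2(\rho_u)}\dr u\right),\qquad s\le t.
\end{equation}

The data are $y=y_{\rho^\star}+\eta$, where $(\rho^\star,v^\star)$ is the true trajectory and $\eta\in L^2_{\mathrm{loc}}([0,\infty))$ is the observation error. Given a prior cost $\V_0:\Pro\to[0,\infty)$, we define the criterion and the value function as in \cite{Mor26}:
\begin{equation*}
\JJ_t(\rho,v)=\V_0(\rho_0)+\frac12\int_0^t\left(\|v_s\|_{L^2(\rho_s)}^2+|y(s)-y_\rho(s)|^2\right)\dr s,\qquad\V(t,\mu)=\inf_{(\rho,v):\ \rho_t=\mu}\JJ_t(\rho,v).
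\end{equation*}
The cost of the true trajectory is the energy of the errors,
\begin{equation*}
\JJ^\star(t)=\V_0(\rho_0^\star)+\frac12\int_0^t\left(\|v^\star_s\|_{L^2(\rho^\star_s)}^2+|\eta(s)|^2\right)\dr s .
\end{equation*}

\begin{definition}
Let $\varepsilon\ge0$ be a measurable function of time. A Mortensen observer with tolerance $\varepsilon$ is a measurable map $t\mapsto\hat\mu_t\in\Pro$ such that $\V(t,\hat\mu_t)\le\inf_\mu\V(t,\mu)+\varepsilon(t)$ for every $t\ge0$.
\end{definition}

The observer of \cite{Mor26} corresponds to $\varepsilon=0$. We allow a tolerance because, for $h(x)=|x|^2$, the observation cost is not lower semi-continuous under narrow convergence. Our results require neither existence nor uniqueness of an exact minimizer.

For $q\in\{1,2\}$, we set
\begin{equation*}
p_q=(2k+3)\max(d,2q).
\end{equation*}

\begin{theorem}[Observability]\label{OBS}
Assume (A1) and (A3). Then almost every $w\in\B^k$ has the following property. For every $K$ satisfying (A2), all $R,T>0$, $q\in\{1,2\}$ and $p>p_q$, there exists $C$ such that
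\begin{equation}\label{INEQ}
\W_q(\mu_0,\nu_0)^p\le C\int_0^T|y_\mu(t)-y_\nu(t)|^2\dr t
\end{equation}
for all free solutions $\mu,\nu$ with $\mu_0,\nu_0\in\PP(B_R)$.
\end{theorem}

To study the observer, we also need to control the mass at infinity.
\begin{itemize}
\item[(A4)] There exists $\beta>0$ such that $x\cdot b_0(x)\le-2\beta|x|^2+C$.
\item[(A5)] There exists $R_0\ge0$ such that $\int(|x|-R_0)_+^2\dr\mu\le C\,\V_0(\mu)$ for every $\mu\in\Pro$.
\end{itemize}
If $\V_0\ge c\,\W_2^2(\cdot,\nu)$ for some $\nu\in\Pro$, as in \cite{Mor26}, then $\V_0+1$ satisfies (A5) and defines the same observer.

\begin{theorem}[Convergence]\label{CONV}
Assume (A1)--(A5), and let $w\in\B^k$ have the property of Theorem \ref{OBS}. Let $q\in\{1,2\}$ and $p>p_q$. Then every Mortensen observer with tolerance $\varepsilon$ satisfies
\begin{equation}\label{GAIN}
\int_1^T\min\big(1,\W_q(\hat\mu_t,\rho_t^\star)\big)^p\dr t\le C\left(\JJ^\star(T)+\int_0^T\varepsilon(t)\dr t\right),\qquad T\ge1,
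\end{equation}
where $C$ does not depend on $T$, on the true trajectory, on $\eta$, on $\varepsilon$ or on the observer. Moreover, if $\JJ^\star$ is bounded and $\varepsilon(t)\to0$, then
\begin{equation*}
\lim_{t\to\infty}\W_2(\hat\mu_t,\rho_t^\star)=0.
\end{equation*}
\end{theorem}

\begin{theorem}[Optimality]\label{OPT}
Assume (A1)--(A3). Let $w\in\B^k$ be arbitrary, $R,T>0$, $q\in\{1,2\}$ and $0<p<(2k+3)d$. Then \eqref{INEQ} fails for every constant $C$. If moreover $\V_0=0$ on $\PP(B_R)$, then no estimator $y\mapsto(\hat\mu_t)_{t\ge0}$, causal or not, satisfies \eqref{GAIN} with $\varepsilon=0$ and a constant independent of the true trajectory and of $\eta$.
\end{theorem}

The threshold $p_q$ is thus optimal for $\W_1$ in every dimension $d\ge2$, and for $\W_2$ when $d\ge4$. We do not settle the endpoint $p=p_q$, nor the optimal threshold for $\W_2$ in dimensions $2$ and $3$.

\begin{remark}
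An empirical measure of $n$ independent samples approximates a compactly supported law in $\W_q$ at the rate $n^{-1/\max(d,2q)}$, up to a logarithm \cite{FG15}. By \eqref{INEQ}, one moment known with error $\delta$ in $L^2$ gives almost the same guarantee as $n=\delta^{-2/(2k+3)}$ samples of the full state.
\end{remark}

\section{Properties of the output map}

In this section, we prove two deterministic estimates. The first shows that the quantities $\langle\psi_\lambda\nabla h,\mu\rangle$, which an oscillating forcing will reveal, control the Wasserstein distances. The second reduces all free solutions to finitely many particle systems.

\subsection{A seminorm that controls the Wasserstein distances}

For $J\ge1$ and a compactly supported signed measure $\sigma$, we define the Hilbertian seminorm
\begin{equation*}
S_J(\sigma)=\Big(\sum_{|\lambda|\le J}|\langle\psi_\lambda\nabla h,\sigma\rangle|^2\Big)^{1/2}.
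\end{equation*}
It is nondecreasing in $J$. By the bounded overlap of the supports, for $x,x'\in B_R$,
\begin{equation}\label{DIRAC}
S_J(\delta_x)^2\le C_R\,J,\qquad S_J(\delta_x-\delta_{x'})\le C_R\,2^J|x-x'|.
\end{equation}

\begin{lemma}\label{SEMI}
Assume (A3). For $R\ge1$, there exists $C$ such that, for $q\in\{1,2\}$, $I\ge1$ and $\mu,\nu\in\PP(B_R)$,
\begin{equation*}
\W_q(\mu,\nu)^q\le C\left(2^{-qI}+I\,2^{I(d/2-q)_+}S_I(\mu-\nu)\right).
\end{equation*}
\end{lemma}

\begin{proof}
We work on a ball $B_{R'}$ with $R'\ge R+2C_0$, which contains the critical point $x_*$ of $h$ if there is one. Let $f$ be given by Lemma \ref{TEST}, and set $r=|\nabla h|$. We first write $f$, up to a constant, in the form $g\cdot\nabla h$.

If $h$ has a critical point, then $r(x)$ is comparable to $|x-x_*|$ on $B_{R'}$. We set $f_1=f-f(x_*)-z\cdot\nabla h$, with $z=0$ if $q=1$ and $z=D^2h(x_*)^{-1}\nabla f(x_*)$ if $q=2$, so that $f_1$ vanishes to order $q$ at $x_*$. If $h$ has no critical point, then $r$ is bounded below on $B_{R'}$, and we set $f_1=f$ and $z=0$. In both cases $|D^mf_1|\le Cr^{q-m}$ for $0\le m\le q$. Define
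\begin{equation*}
g=z+f_1\frac{\nabla h}{r^2},
\end{equation*}
with $g(x_*)=z$. Then $f-g\cdot\nabla h$ is constant. Since $|D^m(\nabla h/r^2)|\le Cr^{-1-m}$, we have
\begin{equation*}
|g-z|\le Cr^{q-1},\qquad|D^qg|\le C/r .
\end{equation*}
It follows that, for $x\in B_{R+C_0}$ and $\ell\le1$,
\begin{equation}\label{LOCAL}
\err(x,\ell)\le\frac{C\ell^q}{r(x)+\ell}.
\end{equation}
Indeed, if $r(x)$ exceeds a large multiple of $\ell$, then $r\ge r(x)/2$ on the ball that defines $\err(x,\ell)$, and we use a Taylor polynomial of degree $q-1$. Otherwise $r\le C\ell$ on this ball, and we approximate $g$ by $z$.

By \eqref{WAVE} and \eqref{LOCAL}, $|(g-P_Ig)\cdot\nabla h|\le C2^{-qI}$ on $B_R$. We now keep only the indices $\lambda$ for which the support of $\psi_\lambda$ meets $B_R$. The coefficients of level $0$ are bounded in size and number. For $i\ge1$ and $\ell=2^{-i}$, since $d\ge2$,
\begin{equation*}
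\sum_{|\lambda|=i}|g_\lambda|^2\le C\ell^{2q-d}\int_{B_{R'}}\frac{\dr x}{(r(x)+\ell)^2}\le C\,i\,2^{i(d-2q)}.
\end{equation*}
Hence $\sum_{|\lambda|\le I}|g_\lambda|^2\le CI^22^{I(d-2q)_+}$. Finally, with $\sigma=\mu-\nu$,
\begin{equation*}
\langle f,\sigma\rangle=\sum_{|\lambda|\le I}g_\lambda\cdot\langle\psi_\lambda\nabla h,\sigma\rangle+\langle(g-P_Ig)\cdot\nabla h,\sigma\rangle,
\end{equation*}
and the Cauchy-Schwarz inequality gives the result.
\end{proof}

\subsection{Reduction to finitely many particle systems}

We treat the interaction as an unknown external force. This is possible because it has one more time derivative than the forcing. Fix $T>0$ and an integer $k'>d(k+1)(2k+1)$, so that
\begin{equation}\label{KPRIME}
\Big(k+\frac12\Big)\Big(\frac1{k+1}+\frac d{k'}\Big)<1.
\end{equation}
Let $\F_M$ be the set of fields $F:[0,T]\times\R^d\to\R^d$ such that $\|\partial_t^m\partial_x^\alpha F\|_\infty\le M$ for $m\le k+1$ and $|\alpha|\le k'$.

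\begin{definition}
Given $w\in\B^k$, the $M$-admissible curve with datum $(\mu_0,F)\in\PP(B_M)\times\F_M$ is $\mu_t=(X_t)_\#\mu_0$, $0\le t\le T$, where $X_t$ is the flow of $b_0+w+F$.
\end{definition}

\begin{lemma}\label{REG}
Assume (A1) and $\|w\|_{\B^k}\le L$.
\begin{enumerate}
\item For $F\in\F_M$ and $x\in B_M$, the characteristics $t\mapsto X_t(x)$ are bounded in $W^{k+1,\infty}(0,T)$ by a constant that depends only on $d,k,b_0,M,T,L$.
\item Given $R$ and $K$ satisfying (A2), there exists $M$ such that every free solution starting in $\PP(B_R)$ is $M$-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gronwall's lemma, the characteristics are bounded, hence uniformly Lipschitz. If they are bounded in $W^{m,\infty}$ with $1\le m\le k$, then so is $\dot X_t=(b_0+w+F)(t,X_t)$, by composition. The first point follows by induction. The same induction applies to the characteristics of a free solution, for which $F(t,x)=\int K(x,X_t(x'))\dr\mu_0(x')$. Differentiating this formula then shows that $F\in\F_M$ for $M$ large.
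\end{proof}

In the next lemma and in Lemma \ref{PAIR}, constants may depend on $d,k,b_0,h,M,T,L$, but not on $J$. We use the notation
\begin{equation*}
\tau=4^{-J},\qquad N=\lfloor T/\tau\rfloor,\qquad t_j=j\tau .
\end{equation*}

\begin{lemma}\label{NET}
Assume (A1) and (A3), and fix $M,T,L$. For every $J\ge1$, there exists a finite set of data $\NN_J\subset\PP(B_M)\times\F_M$, with
\begin{equation}\label{CARD}
\log\#\NN_J\le C\,4^J/J,
\end{equation}
which has the following property. For every $w$ with $\|w\|_{\B^k}\le L$ and every $M$-admissible curve $\mu$, there exists an $M$-admissible curve $\tilde\mu$, with datum in $\NN_J$, such that
\begin{equation}\label{NETY}
y_\mu-y_{\tilde\mu}=e_1+e_2,\qquad\|e_1\|_{H^{k+1}(0,T)}\le CJ2^{-J},\qquad\|e_2\|_{H^1(0,T)}\le C2^{-J}\tau^k,
\end{equation}
\begin{equation}\label{NETS}
\tau\sum_{j<N}S_J(\mu_{t_j}-\tilde\mu_{t_j})^2\le CJ^34^{-J}.
\end{equation}
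\end{lemma}

The point is that the set $\NN_J$ does not depend on $w$, although the element chosen in it does.

\begin{proof}
Set $n=\lceil4^J/J^2\rceil$ and $\gamma=2^{-J}\tau^k=\tau^{k+1/2}$.

\textbf{Construction of $\NN_J$.} Let $B_R$ contain all the characteristics of Lemma \ref{REG}(1). We cover $[0,T]\times B_R$ by boxes with sides of order $\gamma^{1/(k+1)}$ in time and $\gamma^{1/k'}$ in space. On each box, we interpolate $F\in\F_M$ by a tensor product polynomial, of degree $k$ in time and $k'-1$ in each space variable, and we round the interpolated values to multiples of $\gamma$. The uniform error is at most $C\gamma$. Keeping one $F$ for each possible outcome, we obtain a $C\gamma$-net of $\F_M$ for the uniform norm on $[0,T]\times B_R$. By \eqref{KPRIME}, the logarithm of its cardinality is at most
\begin{equation*}
C\gamma^{-\frac1{k+1}-\frac d{k'}}\log(1/\gamma)\le C\,4^J/J .
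\end{equation*}
We also fix a $\gamma$-net of $B_M$ with at most $C\gamma^{-d}$ points. Let $\NN_J$ consist of the data $(\frac1n\sum_{i=1}^n\delta_{\tilde x_i},\tilde F)$, where $\tilde x_i$ and $\tilde F$ belong to these nets. Since $n\log(C\gamma^{-d})\le C4^J/J$, we have \eqref{CARD}.

\textbf{Sampling.} Let $\mu$ have datum $(\mu_0,F)$ and flow $X_t$. Draw $x_1,\dots,x_n$ independently from $\mu_0$, and set $\mu_t^n=\frac1n\sum_i\delta_{X_t(x_i)}$. The functions $t\mapsto h(X_t(x_i))$ are independent, have mean $y_\mu$, and are bounded in the Hilbert space $H^{k+1}(0,T)$ by Lemma \ref{REG}. Computing variances, and using \eqref{DIRAC} for the second bound, we get
\begin{equation*}
\mathbb E\,\|y_\mu-y_{\mu^n}\|_{H^{k+1}}^2\le\frac Cn,\qquad\mathbb E\,\tau\sum_{j<N}S_J(\mu_{t_j}-\mu_{t_j}^n)^2\le\frac{CJ}n .
\end{equation*}
By Markov's inequality, some realization satisfies both bounds with $C$ replaced by $3C$. We fix it and set $e_1=y_\mu-y_{\mu^n}$.

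\textbf{Rounding.} We replace $x_i$ and $F$ by nearest elements $\tilde x_i$ and $\tilde F$ of the nets, which defines $\tilde\mu$. By Gronwall's lemma, the position of each particle changes by at most $C\gamma$ on $[0,T]$. So does its velocity, because the vector fields are Lipschitz. Hence $e_2=y_{\mu^n}-y_{\tilde\mu}$ satisfies $\|e_2\|_{H^1}\le C\gamma$. Finally, \eqref{DIRAC} gives $S_J(\mu_t^n-\tilde\mu_t)\le C2^J\gamma\le C4^{-J}$, and \eqref{NETS} follows.
\end{proof}

\section{Observability for almost every forcing}

In this section, we prove Theorem \ref{OBS}. We construct a random forcing, show that it separates a fixed pair of curves with very high probability, and conclude by a union bound over $\NN_J$. We assume (A1) and (A3) throughout.

\subsection{The random forcing}

Choose $\Theta\in C_c^\infty(0,1)$ such that $\theta=\Theta^{(k)}$ satisfies $\int\theta^2=1$. Let $\mathsf s_{J,j,\lambda}$ be independent random vectors, uniformly distributed in $\{-1,1\}^d$. Given an arbitrary amplitude $a_0>0$, we set
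\begin{equation*}
a_J=a_0J^{-3}4^{-kJ},\qquad\zeta_{J,j}(x)=\sum_{|\lambda|\le J}\frac{\mathsf s_{J,j,\lambda}}{1+|x_\lambda|}\,\psi_\lambda(x),
\end{equation*}
and we define, for $0\le t\le1$ and then periodically,
\begin{equation*}
\xi=\sum_{J\ge1}\xi_J,\qquad\xi_J(t,x)=a_J\sum_{j=0}^{4^J-1}\theta(4^Jt-j)\,\zeta_{J,j}(x).
\end{equation*}
We have $|\zeta_{J,j}|\le CJ$ and $|D^m\zeta_{J,j}|\le C2^{mJ}$ for $1\le m\le k$. The terms of $\xi_J$ have disjoint supports in time, so that $\|\xi_J\|_{\B^k}\le Ca_0J^{-2}$. Thus $\|\xi\|_{\B^k}\le Ca_0$ for every choice of signs, and this remains true if some terms are removed. Because the weights $(1+|x_\lambda|)^{-1}$ vanish at infinity, $\xi$ is a uniform limit in $\B^k$ of functions of finitely many signs. It is therefore a continuous function on a compact product space, and its law has compact support.

We fix $w\in\B^k$, $M\ge1$ and $T\in(0,1]$, and take $L=\|w\|_{\B^k}+Ca_0$. Constants may now also depend on $a_0$. At a given level $J$, we write $\theta_j(t)=\theta(t/\tau-j)$, and we read a signal $f\in L^2(0,T)$ through the coefficients
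\begin{equation*}
c_j(f)=-\frac1{a_J\tau}\int_{t_j}^{t_{j+1}}f(t)\,\theta_j'(t)\dr t,\qquad0\le j<N .
\end{equation*}
Let $0\le m\le k+1$ and $f\in H^m(0,T)$. Integrating by parts $m$ times gives $|\int f\theta_j'|\le C\tau^{m-1/2}\|f^{(m)}\|_{L^2(t_j,t_{j+1})}$. Hence
\begin{equation}\label{COEF}
\Big(\tau\sum_{j<N}c_j(f)^2\Big)^{1/2}\le CJ^3\tau^{m-k-1}\|f^{(m)}\|_{L^2(0,T)}.
\end{equation}

\subsection{Separation of a fixed pair of curves}

\begin{lemma}\label{PAIR}
Fix $J\ge1$ and two deterministic data in $\PP(B_M)\times\F_M$. Let $\tilde\mu,\tilde\nu$ be the corresponding curves for the forcing $w+\xi$. With probability at least $1-e^{-N/512}$, at least $N/16$ indices $j<N$ satisfy
\begin{equation}\label{GOOD}
S_J(\tilde\mu_{t_j}-\tilde\nu_{t_j})\le C\left(|c_j(y_{\tilde\mu}-y_{\tilde\nu})|+2^{-J}\right).
\end{equation}
The constant $C$ is deterministic and does not depend on the two data.
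\end{lemma}

\begin{proof}
Write $\sigma_t=\tilde\mu_t-\tilde\nu_t$, $Y=y_{\tilde\mu}-y_{\tilde\nu}$ and $\zeta_j=\zeta_{J,j}$. Let $\G_j$ be the $\sigma$-algebra generated by all the signs $\mathsf s_{J',j',\lambda}$ with $J'\ne J$, and by those with $J'=J$ and $j'<j$. The curves up to time $t_j$ are $\G_j$-measurable.

\textbf{Effect of one oscillation.} Consider a characteristic $X$ of either curve, with external force $F$, and let $x=X_{t_j}$. On $[t_j,t_{j+1}]$, it solves
\begin{equation*}
\dot X_t=b(t,X_t)+a_J\theta_j(t)\zeta_j(X_t),\qquad b=b_0+w+\xi-\xi_J+F .
\end{equation*}
Let $X^\circ$ solve $\dot X^\circ_t=b(t,X^\circ_t)$ with $X^\circ_{t_j}=x$. The field $b$ is $\G_j$-measurable and uniformly Lipschitz, and both curves stay in a fixed ball. On this interval, we thus have $|X_t-x|\le C\tau$ and $|X_t-X^\circ_t|\le Ca_JJ\tau$. Since $\zeta_j\cdot\nabla h$ is $C2^J$-Lipschitz on the ball,
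\begin{equation*}
\frac{\mathrm d}{\mathrm dt}h(X_t)=\frac{\mathrm d}{\mathrm dt}h(X_t^\circ)+a_J\theta_j(t)\,(\zeta_j\cdot\nabla h)(x)+O(a_J2^J\tau).
\end{equation*}
We multiply by $\theta_j/(a_J\tau)$, integrate in time, and average over the characteristics of each curve. Since $\int\theta_j^2=\tau$ and $2^J\tau=2^{-J}$, we obtain
\begin{equation}\label{EXPAND}
c_j(Y)=c_j^\circ+Z_j+O(2^{-J}),\qquad Z_j=\langle\zeta_j\cdot\nabla h,\sigma_{t_j}\rangle,
\end{equation}
where $c_j^\circ$ is $\G_j$-measurable.

\textbf{Anti-concentration.} Conditionally on $\G_j$, the variable $Z_j$ is a finite sum of independent signs with fixed coefficients. Its conditional variance is
\begin{equation*}
\Sigma_j^2=\sum_{|\lambda|\le J}\frac{|\langle\psi_\lambda\nabla h,\sigma_{t_j}\rangle|^2}{(1+|x_\lambda|)^2}\ge c\,S_J(\sigma_{t_j})^2,
\end{equation*}
because $\sigma_{t_j}$ is supported in a fixed ball. Its conditional fourth moment is at most $3\Sigma_j^4$. The Paley-Zygmund inequality gives $\mathbb P(|Z_j|\ge\Sigma_j/2\mid\G_j)\ge3/16$. The conditional law of $Z_j$ is symmetric, so that, whatever the value of $c_j^\circ$, the event
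\begin{equation*}
A_j=\{|c_j^\circ+Z_j|\ge\Sigma_j/2\}\in\G_{j+1}
\end{equation*}
satisfies $\mathbb P(A_j\mid\G_j)\ge3/32$. By \eqref{EXPAND}, inequality \eqref{GOOD} holds on $A_j$.

Finally, each martingale difference $\mathbf 1_{A_j}-\mathbb P(A_j\mid\G_j)$ takes its values in a $\G_j$-measurable interval of length one. By the Azuma-Hoeffding inequality,
\begin{equation*}
\mathbb P\Big(\sum_{j<N}\mathbf 1_{A_j}<\frac N{16}\Big)\le\exp\Big(-\frac{2N}{32^2}\Big)=e^{-N/512}.\qedhere
\end{equation*}
\end{proof}

\subsection{The observability inequality}

\begin{prop}\label{KEY}
Almost surely, there exists $C$ such that, for every $J\ge1$ and all $M$-admissible curves $\mu,\nu$ for the forcing $w+\xi$,
\begin{equation}\label{KEYEST}
\min_{0\le t\le T}S_J(\mu_t-\nu_t)\le CJ^4\left(2^{-J}+4^{(k+1)J}\|y_\mu-y_\nu\|_{L^2(0,T)}\right).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{CARD}, the probability that the conclusion of Lemma \ref{PAIR} fails for some pair of data in $\NN_J$ is at most
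\begin{equation*}
\exp\left(C\,4^J/J-\lfloor T4^J\rfloor/512\right),
\end{equation*}
which is summable in $J$. By the Borel-Cantelli lemma, almost surely, this conclusion holds for all large $J$ and all pairs in $\NN_J$. We fix such a realization and such a $J$, with $N\tau\ge T/2$.

Given $\mu$ and $\nu$, let $\tilde\mu$ and $\tilde\nu$ be provided by Lemma \ref{NET} for the forcing $w+\xi$. Denote the left-hand side of \eqref{KEYEST} by $S_*$. At least $N/16$ indices $j$ satisfy
\begin{equation*}
S_*\le S_J(\mu_{t_j}-\tilde\mu_{t_j})+S_J(\nu_{t_j}-\tilde\nu_{t_j})+C|c_j(y_{\tilde\mu}-y_{\tilde\nu})|+C2^{-J}.
\end{equation*}
We square, average over these indices and use \eqref{NETS}. This gives
\begin{equation*}
S_*\le CJ^{3/2}2^{-J}+C\Big(\tau\sum_{j<N}c_j(y_{\tilde\mu}-y_{\tilde\nu})^2\Big)^{1/2}.
\end{equation*}
By \eqref{NETY}, $y_{\tilde\mu}-y_{\tilde\nu}$ differs from $y_\mu-y_\nu$ by two terms of type $e_1$ and two of type $e_2$. We apply \eqref{COEF} with $m=0$ to $y_\mu-y_\nu$, with $m=k+1$ to the terms $e_1$, and with $m=1$ to the terms $e_2$. The three contributions are bounded by
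\begin{equation*}
CJ^34^{(k+1)J}\|y_\mu-y_\nu\|_{L^2},\qquad CJ^42^{-J},\qquad CJ^32^{-J},
\end{equation*}
respectively. This proves \eqref{KEYEST} for large $J$. By \eqref{DIRAC}, the finitely many other levels are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{OBS}]
For fixed $M,T,C$, the set of forcings for which \eqref{KEYEST} holds for all $J$ and all data is closed in $\B^k$, because both sides depend continuously on the forcing. Let $G$ be the set of forcings such that, for all integers $M,m\ge1$ and $T=1/m$, it holds with some integer $C$. Then $G$ is a Borel set, and it is prevalent by Proposition \ref{KEY}.

Let $w\in G$, and fix $K,R,T,q$. We may assume that $T=1/m$. By Lemma \ref{REG}, the free solutions $\mu,\nu$ are $M$-admissible for a fixed $M$. Set $\delta=\|y_\mu-y_\nu\|_{L^2(0,T)}$ and $d_q=\max(d,2q)$. If $J\ge1$ satisfies $\delta\le2^{-(2k+3)J}$, then \eqref{KEYEST} provides a time $t\le T$ with
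\begin{equation*}
S_J(\mu_t-\nu_t)\le CJ^42^{-J}.
\end{equation*}
We apply Lemma \ref{SEMI} at this time, with $I=\lceil2J/d_q\rceil\le J$. Since $(d/2-q)_+=d_q/2-q$, we find $\W_q(\mu_t,\nu_t)^q\le CJ^52^{-2qJ/d_q}$. By \eqref{DOB},
\begin{equation*}
\W_q(\mu_0,\nu_0)\le CJ^52^{-2J/d_q}.
\end{equation*}
If $\delta=0$, we let $J\to\infty$. If $0<\delta\le2^{-(2k+3)}$, we take the largest possible $J$ and obtain
\begin{equation*}
\W_q(\mu_0,\nu_0)\le C|\log\delta|^5\,\delta^{2/p_q},
\end{equation*}
which implies \eqref{INEQ} for $p>p_q$. For larger $\delta$, inequality \eqref{INEQ} follows from $\W_q(\mu_0,\nu_0)\le2R$.
\end{proof}

\begin{remark}\label{SMALL}
The proof gives an explicit procedure. For any $w\in\B^k$, including $w=0$, and any $a_0>0$, however small, the forcing $w+\xi$ almost surely has the property of Theorem \ref{OBS}. The law of $\xi$ does not depend on $b_0$, $K$ or $h$.
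\end{remark}

\section{Convergence of the observer}

In this section, we assume (A1)--(A5). We first extend the observability inequality to trajectories with model errors and unbounded support, in a form known as incremental detectability \cite{SW97}. We then compare the nearly optimal trajectories with the true one.

\subsection{A discounted stability estimate}

With the convention $\JJ_s=0$ for $s<0$, we define the discounted cost of a trajectory by
\begin{align}
\D_t(\rho,v)&=e^{-\beta t}\V_0(\rho_0)+\frac12\int_0^te^{-\beta(t-s)}\left(\|v_s\|_{L^2(\rho_s)}^2+|y(s)-y_\rho(s)|^2\right)\dr s\notag\\
&=\int_0^\infty\beta e^{-\beta u}\big(\JJ_t(\rho,v)-\JJ_{t-u}(\rho,v)\big)\dr u.\label{DISC}
\end{align}

\begin{lemma}\label{DETECT}
Let $w$, $q$ and $p$ be as in Theorem \ref{CONV}. There exists $C$ such that, for every signal $y$, every $t\ge1$ and all trajectories $(\rho,v)$ and $(\rho',v')$ on $[0,t]$,
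\begin{equation*}
\min\big(1,\W_q(\rho_t,\rho_t')\big)^p\le C\big(\D_t(\rho,v)+\D_t(\rho',v')\big).
\end{equation*}
\end{lemma}

\begin{proof}
Set $\delta^2=\D_t(\rho,v)+\D_t(\rho',v')$. We may assume that $\delta\le1$. Since $w$ and $K$ are bounded, (A4) provides $R\ge\max(1,R_0)$, independent of the trajectories, such that
\begin{equation*}
x\cdot(b_0+w+K[\rho])\le-\beta|x|^2\qquad\text{for }|x|\ge R .
\end{equation*}
The function $\Phi(u)=\int(|x|-R)_+^2\dr\rho_u$ is absolutely continuous, and \eqref{MODEL} gives
\begin{equation*}
\Phi'\le-2\beta\Phi+2\sqrt\Phi\,\|v_u\|_{L^2(\rho_u)}\le-\beta\Phi+\beta^{-1}\|v_u\|_{L^2(\rho_u)}^2 .
\end{equation*}
Let $s=\lfloor t\rfloor-1$, so that $1\le t-s<2$. By (A5) and Gronwall's lemma, $\Phi(s)\le C\D_s(\rho,v)\le C\delta^2$.

Let $\mu_s$ be the image of $\rho_s$ under the projection onto $B_R$, and let $\mu$ be the free solution starting from it at time $s$. Then $\W_2(\rho_s,\mu_s)^2\le\Phi(s)$, and \eqref{PERT} gives $\W_2(\rho_u,\mu_u)\le C\delta$ for $s\le u\le t$. In particular, the second moments of $\mu_u$ and $\rho_u$ are bounded. The growth condition in (A3) then gives $|y_\rho-y_\mu|\le C\delta$ on $[s,t]$. We define $\mu'$ from $\rho'$ in the same way.

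Both $y_\rho$ and $y_{\rho'}$ are within $C\delta$ of $y$ in $L^2(s,s+1)$. Hence $\|y_\mu-y_{\mu'}\|_{L^2(s,s+1)}\le C\delta$. Since $s$ is an integer and $w$ is periodic, \eqref{INEQ} applies on $[s,s+1]$ with a constant independent of $s$, and $\W_q(\mu_s,\mu_s')\le C\delta^{2/p}$. By \eqref{DOB} and the triangle inequality, $\W_q(\rho_t,\rho_t')\le C(\delta+\delta^{2/p})\le C\delta^{2/p}$.
\end{proof}

\subsection{The error of the observer}

\begin{proof}[Proof of Theorem \ref{CONV}]
For a nondecreasing function $g$ that vanishes on $(-\infty,0)$, set
\begin{equation*}
\Lambda g(t)=\int_0^\infty\beta e^{-\beta u}\big(g(t)-g(t-u)\big)\dr u .
\end{equation*}
Since $\int_0^T(g(t)-g(t-u))\dr t\le u\,g(T)$, we have $\int_0^T\Lambda g\le g(T)/\beta$. If $g$ is bounded, then $\Lambda g(t)\to0$ as $t\to\infty$, by dominated convergence.

Let $\V_*(t)=\inf_\mu\V(t,\mu)$, extended by $0$ for $t<0$. Restricting a trajectory to a shorter interval does not increase its cost. Hence $\V_*$ is nondecreasing, and $0\le\V_*\le\JJ^\star$.

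Fix $t\ge1$ and $\varepsilon'>0$. There exists a trajectory $(\rho,v)$ with $\rho_t=\hat\mu_t$ and $\JJ_t(\rho,v)\le\V_*(t)+\varepsilon(t)+\varepsilon'$. Since $\JJ_{t-u}(\rho,v)\ge\V_*(t-u)$, formula \eqref{DISC} gives
\begin{equation*}
\D_t(\rho,v)\le\Lambda\V_*(t)+\varepsilon(t)+\varepsilon',\qquad\D_t(\rho^\star,v^\star)=\Lambda\JJ^\star(t).
\end{equation*}
We apply Lemma \ref{DETECT} and let $\varepsilon'\to0$:
\begin{equation}\label{POINT}
\min\big(1,\W_q(\hat\mu_t,\rho_t^\star)\big)^p\le C\big(\Lambda\V_*(t)+\Lambda\JJ^\star(t)+\varepsilon(t)\big).
\end{equation}
Integrating in time proves \eqref{GAIN}. If $\JJ^\star$ is bounded and $\varepsilon(t)\to0$, the right-hand side of \eqref{POINT} tends to $0$. Taking $q=2$ and any $p>p_2$ gives the convergence.
\end{proof}

\subsection{Extension to smooth forcings}

The qualitative conclusions persist for $C^\infty$ forcings, in the sense of Baire category. Let $\B^\infty=\bigcap_k\B^k$, with its Fr\'echet topology.

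\begin{corollary}
Assume (A1)--(A5). For every $w$ in a dense $G_\delta$ subset of $\B^\infty$:
\begin{enumerate}
\item for every $T>0$, a compactly supported free solution is determined by its output on $[0,T]$;
\item every Mortensen observer satisfies $\W_2(\hat\mu_t,\rho_t^\star)\to0$ whenever $\JJ^\star$ is bounded and $\varepsilon(t)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For an integer $m\ge1$, let $G_m$ be the set of $w\in\B^1$ such that
\begin{equation*}
\inf\left\{\|y_\mu-y_\nu\|_{L^2(0,1/m)}\ :\ \mu_0,\nu_0\in\PP(B_m),\ \W_2(\mu_0,\nu_0)\ge1/m\right\}>0,
\end{equation*}
where $\mu,\nu$ are free solutions. By \eqref{PERT}, applied with $v$ equal to the difference of two forcings, $G_m$ is open in $\B^1$ for the uniform norm.

Let $w\in\B^\infty$, $k\ge1$ and $a_0>0$. By Remark \ref{SMALL}, $w+\xi\in G_m$ for some $\xi$ with $\|\xi\|_{\B^k}\le Ca_0$. A sufficiently fine mollification of $\xi$ belongs to $\B^\infty$ and keeps both properties. Thus $G_m\cap\B^\infty$ is open and dense in $\B^\infty$, and the intersection over $m$ is a dense $G_\delta$.

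For $w$ in this intersection, the first point holds. Moreover, on each $\PP(B_R)$, the distance $\W_2(\mu_0,\nu_0)$ tends to $0$ uniformly as $\|y_\mu-y_\nu\|_{L^2(0,1)}\to0$. Using this in place of \eqref{INEQ} in the proof of Lemma \ref{DETECT}, we find that $\W_2(\rho_t,\rho_t')\to0$ as $\delta\to0$, uniformly in $t\ge1$ and in the trajectories. The bounds on $\D_t$ in the proof of Theorem \ref{CONV} then give the second point.
\end{proof}

\section{Optimality of the results}

\subsection{Optimality of the exponent}

The particle approximation of Lemma \ref{NET} also limits the amount of information in the output, for every forcing.

\begin{proof}[Proof of Theorem \ref{OPT}]
Since $\W_2\ge\W_1$, it suffices to treat $q=1$. Let $J$ be large and $\tau=4^{-J}$.

For $1\le m\le k+1$, the unit ball of $H^m(0,T)$ is covered by $\exp(CJ4^J)$ balls of radius $C\tau^m$ in $L^2(0,T)$. Indeed, the projection onto piecewise polynomials of degree less than $m$, on a mesh of size at most $\tau$, has error at most $C\tau^m$. Its range has dimension at most $C/\tau$, and the unit ball of this range has a $\tau^m$-net with at most $(3\tau^{-m})^{C/\tau}$ elements.

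We apply this to the terms $e_1$ and $e_2$ of \eqref{NETY}. By Lemmas \ref{REG} and \ref{NET}, the outputs of all free solutions starting in $\PP(B_R)$ are covered by $\exp(CJ4^J)$ balls of $L^2(0,T)$ of radius
\begin{equation*}
CJ2^{-J}\tau^{k+1}=CJ2^{-(2k+3)J}.
\end{equation*}

Now let $n=J^24^J$, and choose $2n$ points $x_i^\pm\in B_R$ at mutual distances at least $cn^{-1/d}$. By the Varshamov-Gilbert bound, there are at least $e^{n/8}$ sign vectors $\varsigma\in\{+,-\}^n$, any two of which differ in at least $n/4$ places. The corresponding measures $\frac1n\sum_i\delta_{x_i^{\varsigma_i}}$ are at mutual $\W_1$ distances at least $cn^{-1/d}/4$. For large $J$, they outnumber the balls of the covering. Two of them therefore generate free solutions such that
\begin{equation}\label{HARD}
\W_1(\mu_0,\nu_0)\ge c\,(J2^J)^{-2/d},\qquad\|y_\mu-y_\nu\|_{L^2(0,T)}^2\le CJ^22^{-2(2k+3)J}.
\end{equation}
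Letting $J\to\infty$ contradicts \eqref{INEQ} when $p<(2k+3)d$.

For the last statement, take $T=2$ and the signal $y=y_\mu$. If the true trajectory is $\mu$, then $\JJ^\star(2)=0$, so \eqref{GAIN} forces $\hat\mu_t=\mu_t$ for almost every $t\in[1,2]$. The same signal is produced by the true trajectory $\nu$, with $\JJ^\star(2)=\frac12\|y_\mu-y_\nu\|_{L^2(0,2)}^2$. Since $\W_1(\mu_t,\nu_t)\ge c\,\W_1(\mu_0,\nu_0)$ by \eqref{DOB}, estimate \eqref{GAIN} contradicts \eqref{HARD} as $J\to\infty$.
\end{proof}

\subsection{Failure for autonomous drifts}

In Takens' theorem, the vector field does not need to depend on time. The next result shows that the situation is different for measures, even when the dynamics is very simple.

\begin{prop}
Let $K=0$, and let the total drift be an autonomous Lipschitz field $b\in C^1(\R^d;\R^d)$. Assume that some orbit of $b$ connects a hyperbolic source to a hyperbolic sink. Then, for every $m\ge1$ and all $h_1,\dots,h_m\in C^1(\R^d)$, there exist distinct compactly supported free solutions $\mu,\nu$ such that
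\begin{equation*}
\langle h_i,\mu_t\rangle=\langle h_i,\nu_t\rangle\qquad\text{for all }t\in\R\text{ and }1\le i\le m .
\end{equation*}
\end{prop}

\begin{proof}
The connecting orbits fill a nonempty open set. Since $d\ge2$, we can choose $m+1$ disjoint ones, $x_0(\cdot),\dots,x_m(\cdot)$. By hyperbolicity, the functions $f_{ij}=(h_i\circ x_j)'$ decay exponentially at $\pm\infty$.

The finite signed measures on $\R$ whose variation has an exponential moment form a commutative ring under convolution. It has no zero divisors, because their Fourier transforms are analytic on $\R$. The system
\begin{equation*}
\sum_{j=0}^mA_j*f_{ij}=0,\qquad1\le i\le m,
\end{equation*}
has more unknowns than equations. It thus has a nonzero solution in the field of fractions, and, after clearing denominators, in the ring itself.

Take a nonzero $\chi\in C_c^\infty(\R)$ and set $\alpha_j=A_j*\chi'$. These functions are integrable, have zero integral, and are not all zero. Define
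\begin{equation*}
\sigma=\sum_{j=0}^m\int_\R\alpha_j(-s)\,\delta_{x_j(s)}\dr s .
\end{equation*}
This signed measure has compact support and zero mass. It is nonzero, because the orbits are injective and disjoint. If $X_t$ is the flow of $b$, then
\begin{equation*}
\langle h_i,(X_t)_\#\sigma\rangle=\sum_j\big(\alpha_j*(h_i\circ x_j)\big)(t)=\Big(\chi*\sum_jA_j*f_{ij}\Big)(t)=0 .
\end{equation*}
We take for $\mu_0$ and $\nu_0$ the normalized positive and negative parts of $\sigma$.
\end{proof}

\begin{remark}
The assumption is stable under $C^1$-small autonomous perturbations. It is satisfied by $b_0(x)=(2\tanh x_i-x_i)_{1\le i\le d}$, which also satisfies (A1) and (A4). No finite family of $C^1$ moments determines the law for this drift, or for any autonomous drift $C^1$-close to it. After the arbitrarily small periodic perturbation of Remark \ref{SMALL}, the second moment alone almost surely does.
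\end{remark}

\section{Conclusion and perspectives}

We have shown that, under (A1)--(A3), one scalar moment determines a compactly supported law for almost every periodic forcing, and we have identified the optimal H\"older threshold in $\W_1$. With a confining drift and a coercive prior, the Mortensen observer then converges to the true law under errors of finite energy, also in the presence of smooth mean-field interactions. The information is carried by the high frequencies of the signal. Theorem \ref{OPT} shows that the resulting loss of stability in high dimension, or for very regular forcings, is a feature of the problem that no other estimator avoids without further prior information.

Several questions remain open. The optimal threshold for $\W_2$ in dimensions $2$ and $3$ lies between $(2k+3)d$ and $4(2k+3)$, and we have not determined it. Our constants are not explicit, and the result does not decide whether a given forcing is observable. Finally, the proof relies on deterministic characteristics and on a forcing that acts in every direction. Models with diffusion, and kinetic models forced only in the velocity variable, would require further arguments.

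\end{document}
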